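\documentclass[a4paper, conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\nth}{n_\mathrm{th}}

\begin{document}
\title{A Short Proof of Loss Unlimited\\ Private Communication with Noisy Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice wants to send Bob a private message over a thermal bosonic
wiretap channel. Bob has a real-valued feedback link, which Alice
receives exactly. So does Eve, except in the initial round, when her
copy passes through a channel of finite capacity at finite power. Ding
and Guha proved that the capacity of coherent-state signalling with
homodyne detection is then achievable privately. For pure loss this is
$(1/2)\log(1+4\eta N_S)$ bits per mode, with $\eta$ the transmissivity
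and $N_S$ the mean photon number. We give a short, self-contained
proof. Bob supplies a one-time pad in the initial round, and Alice
sends the ciphertext by a linear recursion with constant coefficients.
Reliability follows from one second moment and privacy from one line
of the chain rule. No Gaussian estimation theory is used and no
quantum entropy is estimated. A few more lines show that the same rate
is achievable in this model with trace-distance privacy, which Ding
and Guha left open. Both results persist when Bob may feed back only
his homodyne outcomes, at the cost of one quantum entropy bound.
\end{abstract}

\section{Introduction}

Consider private communication over a pure-loss bosonic channel of
transmissivity $\eta<1$, assisted by a public feedback link. If the
eavesdropper hears the feedback perfectly, no input power can push the
rate above $-\log(1-\eta)$ bits per mode~\cite{plob}.\footnote{We take
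$\log=\log_2$.} Ding and Guha~\cite{dg} showed that this ceiling
disappears when the feedback is real-valued, Alice receives it
exactly, and Eve's copy of its initial round passes through a channel
of finite capacity at finite power. Their rate grows without bound in
the photon number, also in the presence of thermal noise.

Their proof runs the Schalkwijk--Kailath protocol~\cite{sk} on the
message itself, as G\"und\"uz, Brown and Poor~\cite{gbp} had done for
the classical Gaussian wiretap channel (see also~\cite{llps} for
colored noise). The error analysis in~\cite{dg} uses conditional
expectations, an induction on joint Gaussianity, and two evaluations
of a mutual information. The privacy analysis works out the joint
state after the initial round and bounds the entropy of Eve's mode
through its photon number.

We avoid all of these steps by keeping the message out of the initial
round. Bob uses that round to send a key as long as the message, of
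which Eve learns a bounded number of bits. Alice then transmits only
the ciphertext, which Eve is welcome to know. The quantum channel thus
drops out of the privacy analysis, and we are free to use whichever
code is easiest to analyze. Beyond the statistics of homodyne
detection, the proof needs only Markov's inequality, the chain rule
and data processing.

The ingredients are known. The one-time pad was analyzed by
Shannon~\cite{shannon}, and keying it through feedback is an old
idea~\cite{lyc,ac,afjk}, used for discrete channels
in~\cite[Sec.~3]{gbp}. Closest to our argument is the last paragraph
of the discussion in~\cite{dg}. It observes, for two-way communication
and key agreement, that Bob can send a long random string of which Eve
learns only finitely many bits. Our point is that this observation
also yields the main theorem of that paper. The code we use is the
time-invariant form of the Schalkwijk--Kailath
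recursion~\cite{elia},~\cite[Eq.~(25)]{af}, and tracking only its
second moment is an idea of Elias (see~\cite{gn}). We prove what we
need about it. Our contribution is the resulting proof, together with
the extensions in Section~\ref{sec:disc}.

\section{Main Result}

We work in the model of \emph{asymmetric feedback-assisted private
communication} from~\cite{dg}. There are $n+1$ rounds, numbered
$0,\dots,n$. In round $i$ Alice sends one mode $\hat a$ through the
channel
\begin{equation*}
  \hat b=\sqrt{\eta}\,\hat a+\sqrt{1-\eta}\,\hat f,\qquad 0<\eta\le 1,
\end{equation*}
where $\hat f$ is a fresh thermal mode with mean photon number $\nth$.
Bob receives $\hat b$, and Eve receives the whole complementary output
$E_i$, including a purification of $\hat f$. Alice's mean photon
number, averaged over the rounds, may not exceed $N_S>0$.

Bob ends round $i$ by sending a real number $Y_i$, which Alice
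receives exactly. Eve also receives $Y_1,\dots,Y_n$ exactly. In place
of $Y_0$ she gets the output $W_0$ of a classical channel $W$ with
\begin{equation*}
  C(W,P)\equiv\sup_{\E[Y_0^2]\le P} I(Y_0;W_0)<\infty
\end{equation*}
for every finite $P$. As in~\cite{dg}, the model does not prescribe
how Bob chooses his feedback. Section~\ref{sec:model} covers the
stricter rule that he must return his measurement outcomes.

The message $M$ is uniform on $\Z_L=\{0,\dots,L-1\}$. Write $p_e$ for
Bob's error probability and
$\mathcal E=W_0Y_1\cdots Y_nE_0\cdots E_n$ for everything Eve holds. A
rate $R$ is achievable if there are protocols for which, as
$n\to\infty$,
\begin{equation*}
  \liminf\frac{\log L}{n+1}\ge R,\qquad p_e\to0,\qquad
  \frac{I(M;\mathcal E)}{n+1}\to0 .
\end{equation*}

\begin{thm}[Ding and Guha~\cite{dg}]\label{thm:main}
In this model, the rate
\begin{equation*}
  P_H=\frac12\log\Bigl(1+\frac{N_S}{\sigma^2}\Bigr),\qquad
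  \sigma^2\equiv\frac1{4\eta}+\frac{1-\eta}{2\eta}\,\nth,
\end{equation*}
is achievable with mean photon number at most $N_S$ per mode.
\end{thm}

\begin{proof}
To \emph{send} $x\in\mathbb R$, Alice prepares the coherent state
$|x\rangle$, which has mean photon number $x^2$. Bob measures the
quadrature $(\hat b+\hat b^\dagger)/(2\sqrt\eta)$. The outcome is
$x+N$, where $N$ is independent of the past and is Gaussian with mean
zero and variance
$\frac14+\frac{1-\eta}{\eta}\cdot\frac{2\nth+1}{4}=\sigma^2$. Put
\begin{equation*}
  s=N_S/\sigma^2,\qquad \lambda=\sqrt{1+s}=2^{P_H}.
\end{equation*}

\textbf{Key}:
In round $0$ Alice sends the vacuum. Bob draws $K$ uniformly from
$\Z_L$ and feeds back $Y_0=K/L$. Alice forms the ciphertext
$V=M+K \bmod L$.

\textbf{Encoding and Decoding}:
In round $i=1,\dots,n$ Alice sends $X_i$, and Bob feeds back his
outcome $Y_i=X_i+N_i$. Here
\begin{equation}\label{eq:rec}
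  X_1=\sqrt{N_S}\,\frac VL,\qquad
  X_{i+1}=\lambda X_i-\frac s\lambda\,Y_i .
\end{equation}
The last value $X_{n+1}$ is not sent. Bob computes
$\Theta=s\sum_{i=1}^n\lambda^{-i-1}Y_i$, rounds $L\Theta/\sqrt{N_S}$
to the nearest integer, and subtracts $K$ modulo $L$.

\textbf{Error Analysis}:
Since $\lambda^2=1+s$, the recursion also reads
$X_{i+1}=(X_i-sN_i)/\lambda$. Hence
\begin{equation}\label{eq:power}
  \E[X_{i+1}^2]=\frac{\E[X_i^2]+sN_S}{1+s}.
\end{equation}
As $X_1^2\le N_S$, it follows that $\E[X_i^2]\le N_S$ for all $i$, so
the photon number constraint holds. Unrolling~\eqref{eq:rec} gives
$X_{n+1}=\lambda^n(X_1-\Theta)$. Bob can err only if
$|X_1-\Theta|\ge\sqrt{N_S}/(2L)$, so by Markov's inequality
\begin{equation}\label{eq:err}
  p_e\le\Pr\Bigl\{X_{n+1}^2\ge\frac{N_S\lambda^{2n}}{4L^2}\Bigr\}
  \le\frac{4L^2}{\lambda^{2n}} .
\end{equation}

\textbf{Privacy Analysis}:
Given $(M,K,W_0)$, the state of Eve's remaining systems depends only
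on $V$: anyone who knows $V$ can prepare it by playing the parts of
Alice, the channel and Bob's detector. So $\mathcal E$ is the output
of a channel with input $(V,W_0)$, and
\begin{equation}\label{eq:priv}
\begin{split}
  I(M;\mathcal E)&\le I(M;VW_0)=I(M;W_0|V)\\
  &=I(K;W_0)\le C(W,1).
\end{split}
\end{equation}
The first step is data processing. The second is the chain rule, with
$I(M;V)=0$ because $K$ is uniform and independent of $M$. For the
third, $M$ and $K$ determine each other given $V$, and $V$ is
independent of $(K,W_0)$ because $M$ is uniform and independent of
this pair. The last holds because $K=LY_0$ and $Y_0^2\le1$.

Finally, take $L=\lceil\lambda^n/n\rceil$. Then
$(\log L)/(n+1)\to P_H$, the bound~\eqref{eq:err} tends to zero, and
the bound~\eqref{eq:priv} does not depend on $n$.
\end{proof}

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} is now proved, and nothing below is needed for
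it. Because its two halves do not interact, either one can be
strengthened without touching the other.

\subsection{Extensions}\label{sec:ext}

Ding and Guha ask whether their rate survives a stronger privacy
criterion, namely that Eve's state approach a fixed state in trace
distance. It does, and a better choice of key suffices. The hashing
usually employed for such an upgrade~\cite{mw} is not needed.

Let Bob feed back a uniform $Y_0=U\in[0,1)$. Its base-$L$ digits
$K_1,K_2,\dots$ are independent and uniform on $\Z_L$. By independence
and the chain rule, for every $J$,
\begin{equation}\label{eq:digits}
\begin{split}
  \sum_{j=1}^J I(K_j;W_0)
  &\le\sum_{j=1}^J I(K_j;W_0|K_1\cdots K_{j-1})\\
  &=I(K_1\cdots K_J;W_0)\le C(W,1).
\end{split}
\end{equation}
So for any $L$ and any $\varepsilon>0$ there is a position $j$ with
$I(K_j;W_0)\le\varepsilon$. This position depends on $W$, $L$ and
$\varepsilon$, and is fixed publicly in advance. With $K=K_j$ as the
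key, the error analysis is unchanged, and the first three steps
of~\eqref{eq:priv} give $I(M;\mathcal E)\le\varepsilon$.

The guarantee also holds message by message. Given $M=m$, the pair
$(V,W_0)$ is $(m+K,W_0)$. Let $\pi$ be the uniform distribution on
$\Z_L$. Since $\pi$ is shift invariant, the relative entropy of this
pair with respect to $\pi\times P_{W_0}$ equals $I(K;W_0)$ for every
$m$. Now apply the channel that produces $\mathcal E$ from $(V,W_0)$.
It maps the pair to Eve's state $\rho^m_{\mathcal E}$ given $M=m$, and
it maps $\pi\times P_{W_0}$ to a state $\omega$ that does not depend
on $m$. Data processing and the quantum Pinsker inequality
$\|\rho-\omega\|_1^2\le(2\ln2)\,D(\rho\|\omega)$ (see~\cite{wilde})
yield
\begin{equation}\label{eq:trace}
  \max_m\|\rho^m_{\mathcal E}-\omega\|_1\le\sqrt{2\varepsilon\ln2}.
\end{equation}
Taking $\varepsilon=1/n$ shows that $P_H$ is achievable under the
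stronger criterion.

The doubly exponential error decay noted in~\cite{dg} is also
retained. Given $V$, the variable $X_{n+1}$ is Gaussian, and
\eqref{eq:power} holds conditionally. Its absolute mean and its
standard deviation are therefore at most $\sqrt{N_S}$. Replacing
Markov's inequality in~\eqref{eq:err} by the Gaussian tail bound gives
\begin{equation*}
  p_e\le2e^{-(t-1)^2/2}\qquad\text{whenever }
  t\equiv\frac{\lambda^n}{2L}\ge1 .
\end{equation*}
For $L=\lceil2^{nR}\rceil$ with $0<R<P_H$, we have
$t\sim2^{n(P_H-R)-1}$.

\subsection{Non-Gaussian Channels}

The proof of Theorem~\ref{thm:main} uses only the mean and variance of
the noise. Suppose the modes $\hat f$ are prepared independently in
any fixed state in which $(\hat f+\hat f^\dagger)/2$ has finite
variance $v$. Once Bob subtracts the mean noise from his outcomes, the
same proof applies with $\sigma^2=\frac14+\frac{1-\eta}{\eta}v$.

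The privacy analysis uses even less, and this settles the extension to
general quantum channels raised in~\cite{dg}. Keep the same feedback
link, and take any $n$-round code for $L$ classical messages over any
memoryless quantum channel, with or without feedback. Precede it by
the key round, in which Alice sends a fixed state that Bob discards,
and apply the code to $V$. As $V$ is uniform, the average error
probability is unchanged. Given $(M,K,W_0)$, Eve's other systems again
depend only on $V$, so \eqref{eq:priv} holds, and so
does~\eqref{eq:trace} with the key of Section~\ref{sec:ext}. In this
model, therefore, every rate achievable without privacy is achievable
with it.

For example, if Bob can measure collectively, the private rate over
the thermal channel can be raised to its classical
capacity~\cite{ggch},
\begin{equation*}
  g\bigl(\eta N_S+(1-\eta)\nth\bigr)-g\bigl((1-\eta)\nth\bigr),
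\end{equation*}
where $g(x)=(x+1)\log(x+1)-x\log x$.

\subsection{Communication Model}\label{sec:model}

In the proof of Theorem~\ref{thm:main} we could have handed Eve every
transmission $X_i$, every noise value $N_i$, and both outputs of the
forward channel in round $0$. All of these can be generated from $V$,
so \eqref{eq:priv} would be unaffected.

Our Bob draws his own key, whereas in the protocol of~\cite{dg} he
only returns homodyne outcomes. On the thermal channel, both
Theorem~\ref{thm:main} and its trace-distance version remain true
under that restriction. Alice still sends the vacuum in round $0$, and
Bob returns his outcome $Y_0\sim\mathcal N(0,\sigma^2)$. Both compute
$U=\Phi(Y_0/\sigma)$, where $\Phi$ is the standard normal distribution
function. This $U$ is uniform, and they take one of its base-$L$
digits as the key.

The only new feature is that $E_0$ may be correlated with the key. We
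therefore replace $W_0$ by $Z=W_0E_0$ throughout the privacy analysis.
Then $\mathcal E$ is the output of a channel with input $(V,Z)$, and
$M$ is independent of $(K,Z)$, so every step goes through except the
final bounds by $C(W,1)$ in~\eqref{eq:priv} and~\eqref{eq:digits}. For
those we borrow an estimate from~\cite{dg}. If $T$ is any finite
string of digits of $U$, then
\begin{align*}
  I(T;Z)&=I(T;W_0)+I(T;E_0|W_0)\\
        &\le C(W,\sigma^2)+S(E_0),
\end{align*}
because $T$ and $W_0$ are classical and hence
$I(T;E_0|W_0)\le S(E_0|W_0)\le S(E_0)$. Alice's input is pure, so
$S(E_0)$ equals the entropy of Bob's thermal output, which is
$g((1-\eta)\nth)$. The finite constant $C(W,\sigma^2)+g((1-\eta)\nth)$
depends on neither $n$ nor $L$, and it takes the place of $C(W,1)$.

Finally, like the proof in~\cite{dg}, ours depends on Alice receiving
a real number exactly: a single feedback symbol carries the entire
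key. We make no claim about feedback that is noisy for Alice as well.

\end{document}
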